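# Hereditary Pareto Stationarity: The Sharpest First-Order Condition for Sparse Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In many multi-objective problems, each objective depends on only some of the variables. Hu and Yu (2025) used this structure to define refined Pareto stationarity (RPS), which lies between Pareto optimality and Pareto stationarity and is based on one partition of the variables. We study hereditary Pareto stationarity (HPS), which imposes stationarity for all partitions at once. HPS is the strongest necessary condition that can be read from the Jacobian and the dependency pattern. It is strictly stronger than RPS unless the pattern is a forest up to duplicated variables. We characterize HPS by a single continuous residual that dominates the residual of every partition. We then give an algorithm that never increases an objective and reduces this residual at the rate $O(1/\sqrt T)$ without convexity. Its iterations take polynomial time at any positive tolerance. For every pattern, the bound is within a factor $\sqrt 8$ of the best possible for deterministic gradient methods. If each objective is strongly convex in its own variables, the iterates converge linearly to a Pareto optimal point. In contrast, monotone block-wise multiple gradient descent can need exponentially many steps, even if it chooses a new partition at every step.

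## 1 Introduction

Multi-objective optimization (MOO) looks for Pareto optimal (PO) points, at which any gain in one objective costs something in another. Gradient methods such as the Multiple Gradient Descent Algorithm (MGDA) settle for Pareto stationarity (PS). This is a weak target when objectives use different variables, since a few objectives can certify stationarity while the others can still be improved for free.

Hu and Yu (2025) address this by contracting the cycles of the function-variable graph and requiring stationarity on each resulting block. Their main theorem gives $\mathrm{PO}\subseteq\mathrm{RPS}\subseteq\mathrm{PS}$. They also prove $\mathrm{RPS}=\mathrm{PO}$ under a block-wise strict convexity assumption, and that their algorithm RP-MGDA approaches RPS at the rate $O(1/\sqrt T)$. However, contraction discards all sparsity inside a block. In their experiment on random $100\times100$ patterns, a density of 7% already leaves one block, so that RPS equals PS.

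In this work we take the refinement as far as first-order information allows, by requiring stationarity on every subset of variables. The main difficulty is quantitative. There are $2^d-1$ subsets, and even for perfectly conditioned quadratics all their MGDA directions can be exponentially small at a constant distance from the Pareto set. We therefore need both a new residual and a new step.

Our contributions are as follows:

- We prove $\mathrm{PO}\subseteq\mathrm{HPS}\subseteq\mathrm{RPS}$, show that no necessary first-order condition is sharper than HPS, and characterize HPS by a continuous residual $\beta$ (Theorem 1). We determine exactly when HPS is strictly sharper than RPS (Proposition 1).
- Under partial strong convexity, we show that $\beta$ bounds the distance to the Pareto set from both sides, for every pattern (Theorem 2).
- We propose H-MGDA, a monotone method that reaches HPS at the rate $O(1/\sqrt T)$, and reaches PO linearly under partial strong convexity (Theorem 3).
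- We prove a matching nonconvex lower bound for every pattern (Theorem 4), and an exponential lower bound for MGDA with adaptive partitions (Theorem 5).

## 2 Related Works

**Gradient-based MOO.** MGDA is due to Mukai (1980), Fliege and Svaiter (2000) and Désidéri (2012). Its rate was established by Fliege et al. (2019), and Sampaio (2025) studies lower bounds for PS. Hu et al. (2026) prove $O(1/\sqrt T)$ rates to PS for a broad class of gradient aggregation rules. Quinton and Rey (2024) prove convergence to the Pareto front for convex objectives when their aggregation weights stay bounded. These rules move in the span of the gradients, which can rule out all monotone progress at a dominated point (Example 1).

**Variable structure in MOO.** Sener and Koltun (2018) separate shared from task-specific parameters. Hu and Yu (2025), the closest work to ours, extend this to general patterns. Santa Cruz Calderón et al. (2026) show that monotone steps on proper blocks need not reach PS, and restore convergence to PS with occasional full steps.

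**Optimality without constraint qualifications.** For convex problems, Ben-Israel et al. (1977) characterize Pareto optimality through families of linear programs; see also Zlobec (1984). Abrams and Kerzner (1978) replace the enumeration of constraint subsets by an iterative reduction, a precursor of facial reduction (Borwein and Wolkowicz, 1981). Our Lemma 1 is essentially contained in this theory, and our procedure PEEL at zero tolerance is this type of reduction. We claim neither as new. Pascoletti and Serafini (2007) and Roy et al. (2023) study the limits of derivative-based optimality conditions in other settings.

**Borrowed techniques.** Averaging each coordinate over only the objectives that use it is familiar in federated learning (Diao et al., 2021). Limits of weights at separated scales appear in conditional probability systems (Myerson, 1986). Our direction subproblem applies the efficiency test of Benson (1978) to quadratic upper models, in the spirit of the moving balls method (Auslender et al., 2010). Theorem 4 uses a one-dimensional resisting oracle of the kind in Chewi et al. (2023).

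To our knowledge, the residual $\beta$ and its error bound, the approximate reduction, and the upper and lower complexity bounds for HPS are new.

## 3 Preliminaries

### 3.1 Sparse multi-objective minimization

We minimize $f=(f_1,\dots,f_m)$ over $\mathbb R^d$, with each $f_i$ continuously differentiable. A point $w$ is *Pareto optimal* if $f(z)\le f(w)$ implies $f(z)=f(w)$. Vector inequalities are componentwise, and $\|\cdot\|$ is the Euclidean norm.

A *pattern* is a matrix $A\in\{0,1\}^{m\times d}$ with no zero row or column, viewed also as a bipartite graph. Put
$$V_i=\{j:A_{ij}=1\},\qquad N_j=\{i:A_{ij}=1\},\qquad N(S)=\bigcup_{j\in S}N_j .$$
Write $x_S$ for $x$ with the entries outside $S$ set to zero, and $\lambda(I)=\sum_{i\in I}\lambda_i$.

The problem *has pattern* $A$ if each $f_i$ is a function of the variables in $V_i$ alone. It is *partially* strictly (or $\mu$-strongly) convex if each $f_i$ has that property as a function of those variables. It is *$L$-smooth* if each $\nabla f_i$ is $L$-Lipschitz. When $w$ is clear, we write $g_i=\nabla f_i(w)$, with entries $g_{ij}$.

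### 3.2 MGDA and refined Pareto stationarity

For nonempty $S\subseteq[d]$, the MGDA direction $u_S(w)$ is the minimum-norm point of $\operatorname{conv}\{(g_i)_S:i\in N(S)\}$. Let $\gamma_S=\|u_S\|$. Optimality of the projection gives
$$g_i\cdot u_S\ge\gamma_S^2\qquad(i\in N(S)),\tag{1}$$
with equality when $i$ has positive weight in $u_S$.

Call $S$ *stationary* at $w$ if $\gamma_S=0$. By (1), this holds exactly when no $x$ supported on $S$ has $g_i\cdot x>0$ for all $i\in N(S)$.

The point $w$ is PS if $[d]$ is stationary. The *refined partition* $\mathcal P$ of Hu and Yu starts from singletons and repeatedly merges the variable blocks on a cycle, until the graph between objectives and blocks is acyclic. The point $w$ is RPS if every block of $\mathcal P$ is stationary. RP-MGDA moves along $-\sum_{P\in\mathcal P}u_P$.

## 4 Illustrative Examples

Two small problems show what a fixed partition can miss.

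**Example 1.** Let $f_1=w_1^2$, $f_2=w_1^2+w_2^2$ and $f_3=w_1^2+w_2^2+w_3^2$. This is the ladder pattern that Hu and Yu use for hierarchical classification, and $\mathcal P=\{\{1,2\},\{3\}\}$. The only PO point is $0$, but every $(0,t,0)$ is RPS. Since $u_{\{1,2\}}=(2w_1,0,0)$ everywhere, RP-MGDA never changes $w_2$. It fails from every start with $w_2\ne0$.

Now replace $w_1^2$ by $(w_1-1)^2$ in $f_2$ and $f_3$. The point $(0,1,0)$ is still dominated by $0$. Its gradients span the line through $(-1,1,0)$, and every nonzero step along that line increases $f_1$. So no aggregation of the gradients, globally or on the blocks of $\mathcal P$, makes monotone progress.

Testing single coordinates would repair Example 1, but this is not enough in general.

**Example 2.** Extending an example of Hu and Yu, let
$$f_1=(w_1-w_2)^2+w_1^2+w_3^2,\qquad f_2=(w_1-w_2)^2+w_2^2+w_3^2,\qquad f_3=w_3^2.$$
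For $t\neq0$, the point $(t,t,0)$ is dominated by $0$. Every nonempty set of variables is stationary there except $\{1,2\}$.

## 5 Hereditary Pareto Stationary Solutions

**Definition 1** (Hereditary Pareto Stationarity). *A point is HPS if every nonempty $S\subseteq[d]$ is stationary there. Equivalently, every block of every partition is stationary.*

**Lemma 1.** *Every PO point is HPS. Under partial strict convexity, the converse holds.*

All proofs are in Appendix A. To measure the failure of HPS, we use one weight vector and normalize it separately in each coordinate.

**Definition 2** (Sparse hull and residual). *For $\lambda\in\mathbb R^m_{>0}$, let*
$$a_j(\lambda)=\frac{\sum_{i\in N_j}\lambda_ig_{ij}}{\lambda(N_j)},\qquad K(w)=\operatorname{cl}\{a(\lambda):\lambda\in\mathbb R^m_{>0}\},\qquad \beta(w)=\min_{v\in K(w)}\|v\| .$$

The set $K(w)$ is compact. For the all-ones pattern it is the convex hull of the gradients, and $\beta$ is the usual MGDA residual.

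**Lemma 2.** *For every partition $\mathcal Q$ of $[d]$, we have $\sum_{Q\in\mathcal Q}\gamma_Q(w)^2\le\beta(w)^2$. Moreover,*
$$|\beta(w)-\beta(z)|^2\le\sum_i\|\nabla f_i(w)-\nabla f_i(z)\|^2 .$$

HPS can be tested without enumerating subsets. The procedure $\mathrm{PEEL}(w,S,0)$ solves the MGDA subproblem on $S$. If $S$ is stationary, it deletes from $S$ all variables of the objectives with positive weight, and repeats. Otherwise it returns $S$. It solves at most $\min\{m,d\}$ subproblems. Appendix A.1 gives the version with a tolerance $\delta\ge0$.

**Theorem 1.** *For any problem with pattern $A$ and any $w$, the following are equivalent:*

*(a) $w$ is HPS;*

*(b) $\mathrm{PEEL}(w,[d],0)$ returns $\emptyset$;*

*(c) $\beta(w)=0$;*

*(d) $w$ is PO for some problem with pattern $A$ that has the same values and gradients as $f$ at $w$.*

*Moreover, $w-K(w)$ is the Pareto set of the model*
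$$\tilde f_i(z)=f_i(w)+g_i\cdot(z-w)+\tfrac12\|(z-w)_{V_i}\|^2,\qquad i\in[m],\tag{2}$$
*so $\beta(w)$ is the distance from $w$ to that set.*

Together with the theorem of Hu and Yu, we obtain
$$\mathrm{PO}\subseteq\mathrm{HPS}\subseteq\mathrm{RPS}\subseteq\mathrm{PS}.$$
By (d), any necessary condition for Pareto optimality that uses only the pattern, values and gradients at a point must accept every HPS point. So the chain admits no further first-order refinement.

We next determine when the improvement is strict. Call variables $j,k$ *twins* if $N_j=N_k$. Call $A$ a *forest pattern* if keeping one variable from each twin class leaves an acyclic graph.

**Proposition 1.** *The following are equivalent:*

*(a) $\mathrm{RPS}=\mathrm{HPS}$ for all problems with pattern $A$;*

*(b) for some fixed partition, stationarity of its blocks implies HPS for all problems with pattern $A$;*

*(c) $A$ is a forest pattern.*

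Theorem 2 of Hu and Yu assumes that each $f_i$ is strictly convex in all variables of the blocks it touches. This forces every block to consist of twins, so it can hold only on forest patterns. Lemma 1 covers all patterns, and $\beta$ makes it quantitative.

**Theorem 2.** *Let $f$ be $L$-smooth and partially $\mu$-strongly convex. Put $s=\max_j|N_j|$ and $C=(1+\sqrt s\,L/\mu)^{\min\{m,d\}}$. Then for every $w$,*
$$\frac{\beta(w)}{L\sqrt s}\le\operatorname{dist}(w,\mathrm{PO})\le\frac{C\,\beta(w)}{L}.$$
*Exponential growth of $C$ is unavoidable, even for $s=2$ and fixed $L,\mu$.*

## 6 Reaching Hereditary Stationarity with a Descent Algorithm

At the current point, define $r_i(x)=2g_i\cdot x-\|x_{V_i}\|^2$ and $R=\sum_ir_i$. Each objective is thus charged only for the movement of its own variables. Given a set $S$ of active variables, consider the convex program
$$R^*=\max\{R(x):\ x=x_S,\ \ r_i(x)\ge0\ \text{ for all } i\}.\tag{3}$$

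This program may have no strictly feasible point and no Lagrange multipliers. PEEL removes that degeneracy. It freezes variables until $S=\emptyset$ or $\gamma_S>\rho$, where $\rho\in[0,\delta]$ is an explicit threshold. We show that the variables can be frozen permanently, at a total cost of at most $\delta$ in the residual.

> **Algorithm 1: H-MGDA**
>
> **Input:** pattern $A$, start $w^1$, smoothness constant $L$, tolerance $\delta\ge0$.
>
> Set $S_0=[d]$. For $t=1,2,\dots$:
>
> 1. Compute the gradients at $w^t$.
> 2. Set $S_t=\mathrm{PEEL}(w^t,S_{t-1},\delta)$, and let $\rho$ be the threshold it used.
> 3. Find $x^t$ feasible for (3) with $S=S_t$, such that $R(x^t)\ge R^*-\rho^2/2$.
> 4. Set $w^{t+1}=w^t-x^t/(2L)$.

Suppose $f_i(w^1)-\inf f_i\le\Delta_i<\infty$. The rate is governed by the fractional packing number
$$\tau=\max\Big\{\sum_jy_j:\ y\ge0,\ \ \sum_{j\in V_i}y_j\le\Delta_i\ \text{ for all }i\Big\}.\tag{4}$$

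**Theorem 3.** *Let $f$ be $L$-smooth, with any pattern. Then H-MGDA satisfies $f(w^{t+1})\le f(w^t)$ for all $t$, and the following hold.*

*(i) For every $T\ge1$,*
$$\min_{t\le T}\beta(w^t)\le\sqrt{\frac{8L\tau}{T}}+2\delta .$$
*Every limit point has $\beta\le2\delta$, and so is HPS when $\delta=0$.*

*(ii) Under partial $\mu$-strong convexity, the iterates converge to a point $w^\infty$, with*
$$\|w^t-w^\infty\|\le\frac4\mu\Big(8L\sum_i\Delta_i\Big)^{1/2}\Big(1-\frac{\mu}{4L}\Big)^{(t-1)/2}.$$
*The limit is PO when $\delta=0$. In general it is within $2C\delta/L$ of the Pareto set.*

By Lemma 2, part (i) bounds the residuals of all partitions at the same iterate. For comparison, Hu and Yu bound the squared residual of the single partition $\mathcal P$ by $2L\sum_{i\in F}\Delta_i/T$, where $F$ is any set of objectives covering all variables. Since $\tau\le\sum_{i\in F}\Delta_i$, passing to all partitions costs at most a factor 2 in the residual. In part (ii), the contraction factor is independent of $m$, $d$ and $A$.

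**Complexity.** Each iteration uses one Jacobian, at most one MGDA subproblem that deletes nothing, and one program (3). The whole run uses at most $\min\{m,d\}$ further MGDA subproblems. Setting $\delta=0$ presumes exact solutions of (3). A positive tolerance removes this requirement and keeps exact monotonicity.

**Proposition 2.** *For a rational Jacobian, HPS is decidable in polynomial time. For rational $\delta>0$, steps 2 and 3 take time polynomial in the bit sizes of the Jacobian and $\delta$.*

## 7 Lower Bounds

### 7.1 The nonconvex rate is optimal for every pattern

A *deterministic gradient method* chooses $w^{t+1}$ from the Jacobians at $w^1,\dots,w^t$, without function values. It may know $A$, $L$, $\Delta$ and $T$, and it need not be monotone.

**Theorem 4.** *Fix any $A$, $L$, $\Delta_1,\dots,\Delta_m$, $T$ and deterministic gradient method. There is an $L$-smooth problem with pattern $A$ and $f_i(w^1)-\inf f_i\le\Delta_i$ on which $\beta(w^t)=\sqrt{L\tau/T}$ for all $t\le T$.*

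### 7.2 Adaptive partitions do not suffice

A *block-MGDA step* chooses any partition $\mathcal Q$ and any step sizes $\eta_Q\ge0$, and moves from $w$ to $w-\sum_Q\eta_Qu_Q(w)$. The only restriction is that no objective may increase. This covers MGDA, RP-MGDA, and exhaustive search over all blocks with monotone line search.

**Theorem 5.** *Let $n\ge2$, $m=d=2n$ and $w_0:=w_{2n}$. Define*
$$f_k(w)=\tfrac12(w_{k-1}-c_k)^2+\tfrac12(w_k+1)^2,\qquad c_k=\begin{cases}2,&1\le k\le n,\\ 1/8,&n<k\le 2n.\end{cases}$$
*Start from any point with $\|w^1\|_\infty\le1/64$. Every sequence of block-MGDA steps needs at least $1.8^n/(272n)$ steps to come within distance $1/32$ of the Pareto set. For $\varepsilon\in(0,1)$, H-MGDA with $\delta=\varepsilon/4$ comes within distance $\varepsilon$ in $O(\log(n/\varepsilon))$ iterations.*

In this example, the proof gives $\beta(0)\ge1/16$, while $\gamma_S(0)\le\frac{17}{16}\,1.8^{-n}$ for every $S$. So a bound on $\beta$ can be exponentially stronger than the same bound on all block residuals.

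## 8 Conclusion and Discussion

HPS is the sharpest first-order refinement of Pareto stationarity that a dependency pattern permits. It can be tested in polynomial time and reached monotonically, at a rate that is optimal among deterministic gradient methods for each pattern. The price is a quadratically constrained subproblem, which is more expensive than that of RP-MGDA. Our results are theoretical and assume exact gradients. Fast solvers for (3), stochastic gradients and empirical evaluation remain to be studied.

## A Deferred Proofs and Pseudo-code

### A.1 The procedure PEEL

> **Algorithm 2: PEEL$(w,S,\delta)$**
>
> If $\delta=0$, set $\rho=0$. Otherwise set $\Gamma=\delta+\max_i\|g_i\|_1$, $\sigma=\delta/(2m^2\Gamma)$ and $\rho=\sigma^m\Gamma$.
>
> While $S\ne\emptyset$:
>
> 1. Compute convex weights $\lambda$, supported on $N(S)$, with $u_S=\sum_i\lambda_i(g_i)_S$.
> 2. If $\gamma_S>\rho$, return $S$.
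> 3. If $\delta=0$, set $I=\{i:\lambda_i>0\}$. Otherwise choose $\theta\in\{\sigma^k/m:0\le k<m\}$ such that no $\lambda_i$ lies in $[\sigma\theta,\theta)$, and set $I=\{i:\lambda_i\ge\theta\}$.
> 4. Replace $S$ by $S\setminus\bigcup_{i\in I}V_i$.
>
> Return $\emptyset$.

For $\delta>0$ we have $\sigma\le1/2$ and $\rho\le\delta$. A suitable $\theta$ exists because the $m$ candidate intervals are disjoint, while at most $m-1$ weights are below $1/m$. The set $I$ is nonempty because some weight is at least $1/m$.

Each deletion removes at least one variable from $S$ and at least one objective from $N(S)$. Hence an entire run of Algorithm 1 makes at most $\min\{m,d\}$ deletions.

Let $K_S(w)=\{v_S:v\in K(w)\}$. This set is compact, and $K_\emptyset=\{0\}$.

**Lemma 3.** *Let $\nu\in\mathbb R^m_{\ge0}$ have support $I$, and let $B=S\cap\bigcup_{i\in I}V_i$. Define $v$, supported on $B$, by $v_j=\sum_i\nu_ig_{ij}/\nu(N_j)$. Then $v+K_{S\setminus B}(w)\subseteq K_S(w)$.*

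*Proof.* Fix $\lambda>0$ and let $\epsilon\downarrow0$. For $j\in B$ we have $\nu(N_j)>0$, so $a_j(\nu+\epsilon\lambda)\to v_j$. For $j\in S\setminus B$ the set $N_j$ misses $I$, so $a_j(\nu+\epsilon\lambda)=a_j(\lambda)$. Thus $v+a(\lambda)_{S\setminus B}\in K_S$. Taking closures proves the claim. ∎

**Lemma 4.** *At every iteration $t$ of Algorithm 1, there is a vector $p$ with $\|p\|\le\delta$ and $p+K_{S_t}(w^t)\subseteq K(w^t)$.*

*Proof.* Consider one deletion, with data $S,\lambda,I$. Let $v$ be the vector of Lemma 3 for $\nu=\lambda_I$.

If $\delta=0$, then $u_S=0$ and hence $v=0$. If $\delta>0$, every denominator $\nu(N_j)$ with $j\in B$ is at least $\theta$, and every weight outside $I$ is below $\sigma\theta$. Using $\theta\ge\sigma^{m-1}/m$,
$$\|v\|\le\frac1\theta\Big\|\sum_{i\in I}\lambda_i(g_i)_S\Big\|\le\frac{\rho+m\sigma\theta\Gamma}{\theta}\le2m\sigma\Gamma=\frac\delta m .$$

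After this deletion, no variable of any objective $i\in I$ is active. The gradients of these objectives therefore never change again. So Lemma 3 yields the same vector $v$ at every later iterate.

Now apply Lemma 3 at $w^t$ to all deletions made so far, from last to first. The sum $p$ of their vectors $v$ satisfies the required inclusion. There are at most $m$ terms, so $\|p\|\le\delta$. ∎

### A.2 Proofs for Section 5

**Proof of Lemma 1.** Suppose $\gamma_S(w)>0$. By (1), a small step along $-u_S$ strictly decreases every objective in $N(S)$. The other objectives are unchanged, so $w$ is not PO.

Conversely, assume partial strict convexity, and suppose $f(z)\le f(w)$ with $z\ne w$. Let $S$ be the support of $w-z$. For $i\in N(S)$ we have $z_{V_i}\ne w_{V_i}$, so
$$g_i\cdot(w-z)>f_i(w)-f_i(z)\ge0 .$$
Hence $S$ is not stationary. ∎

**Proof of Lemma 2.** Fix $\lambda>0$ and a block $Q$. For $j\in Q$, coordinate $j$ of the convex combination $\sum_{i\in N(Q)}\lambda_i(g_i)_Q/\lambda(N(Q))$ equals $a_j(\lambda)\,\lambda(N_j)/\lambda(N(Q))$. Its absolute value is at most $|a_j(\lambda)|$. So $\gamma_Q\le\|a(\lambda)_Q\|$. Square, sum over $Q$, and take the infimum over $\lambda$.

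For fixed $\lambda$, moving from $w$ to $z$ changes the average $a_j(\lambda)$ by at most $\max_i|\partial_jf_i(w)-\partial_jf_i(z)|$. This bound is uniform in $\lambda$, which gives the second claim. ∎

**Proof of Theorem 1.** (a)⇒(b): At zero tolerance, PEEL returns a nonempty set only if that set is not stationary.

(b)⇒(c): Apply Lemma 4 with $t=1$, $w^1=w$ and $\delta=0$.

(c)⇒(a): Every nonempty set is a block of some partition, so Lemma 2 applies.

(a)⇔(d): HPS depends only on $A$ and the gradients at $w$. So (d) implies (a) by Lemma 1. The model (2) is partially strictly convex, so Lemma 1 applied to it shows that (a) implies (d).

Finally, the gradients of the model at $w-v$ are $g_i-v_{V_i}$. Its sparse hull at that point is therefore $K(w)-v$. By Lemma 1 and (a)⇔(c), the point $w-v$ is PO for the model exactly when $v\in K(w)$. ∎

**Proof of Proposition 1.** The implication (a)⇒(b) is immediate.

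(b)⇒(c): Let $\mathcal Q$ be such a partition. By (2), any vectors $g_i$ supported on $V_i$ occur as gradients of a problem with pattern $A$. Write $e_j$ for the unit vectors.

Suppose a block contains $j,k$ with some $i_0\in N_k\setminus N_j$. Set $g_i=e_j$ for $i\in N_j$, and $g_i=0$ otherwise. This block is stationary because $g_{i_0}=0$, and all gradients vanish on the other blocks. But $\{j\}$ is not stationary, a contradiction. So each block consists of twins.

Suppose the graph between objectives and blocks has a cycle $i_1,Q_1,i_2,\dots,i_\ell,Q_\ell$, with indices modulo $\ell\ge2$. Pick $j_b\in Q_b$ and let $S=\{j_1,\dots,j_\ell\}$. Set $g_{i_b}=e_{j_b}$. For each other $i\in N(S)$, set $g_i=e_j$ for some $j\in S\cap V_i$. Set the remaining gradients to zero.

Each $Q_b$ is stationary because $g_{i_{b+1}}$ vanishes on it, and all gradients vanish on the other blocks. But $g_i\cdot\mathbf 1_S=1$ for all $i\in N(S)$, so $S$ is not stationary, a contradiction. The graph is therefore acyclic. Keeping one block from each twin class gives (c).

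(c)⇒(a): We first show, by induction on the merges, that each block of $\mathcal P$ consists of twins. If this holds before a merge, the cycle being merged maps to a closed walk in the forest of objectives and twin classes. This walk visits each objective at most once. A closed walk in a forest uses each edge an even number of times, so its two edges at each objective coincide. All blocks on the cycle thus lie in one twin class.

Now let $w$ be RPS. Suppose some $x$, supported on a nonempty $S$, has $g_i\cdot x>0$ for all $i\in N(S)$. Consider the subgraph formed by $N(S)$ and the blocks that meet $S$.

- Each $i\in N(S)$ has an edge to such a block $P$ with $g_i\cdot x_P>0$.
- Each such block $P$ is stationary, so it has an edge to some $i\in N(P)$ with $g_i\cdot x_P\le0$. Here $N(P)\subseteq N(S)$, because $P$ consists of twins.

These edges are all distinct. The subgraph thus has at least as many edges as vertices, which contradicts acyclicity. So $w$ is HPS. ∎

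**Proof of Theorem 2.** If $z$ is PO, then $\beta(z)=0$. Lemma 2 gives
$$\beta(w)^2\le L^2\sum_i\|(w-z)_{V_i}\|^2\le sL^2\|w-z\|^2,$$
which is the lower bound.

For the upper bound, fix $\lambda>0$ and relabel so that $\lambda_1\ge\dots\ge\lambda_m$. Put $v=a(\lambda)$ and $h_j=\lambda(N_j)$. The function $\sum_i\lambda_if_i$ is strongly convex, and its minimizer $z$ is PO. With $e=w-z$,
$$\sum_i\lambda_i\big(\nabla f_i(w)-\nabla f_i(z)\big)=(h_jv_j)_{j\in[d]}.\tag{5}$$

Fix $k$. Let $W_k=\bigcup_{i<k}V_i$, $S=[d]\setminus W_k$ and $B_k=V_k\cap S$. Only objectives $i\ge k$ use variables in $S$. Hence $h_j\le s\lambda_k$ on $S$, and $h_j\ge\lambda_k$ on $B_k$. Define $E\ge0$ by
$$E^2=\sum_{j\in S}h_je_j^2=\sum_{i\ge k}\lambda_i\|e_{V_i\cap S}\|^2 .$$

Adding and subtracting $\nabla f_i(z+e_S)$, strong convexity and smoothness give
$$\big(\nabla f_i(w)-\nabla f_i(z)\big)\cdot e_S\ge\mu\|e_{V_i\cap S}\|^2-L\|e_{V_i\cap W_k}\|\,\|e_{V_i\cap S}\| .$$
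Also $\sum_{i\ge k}\lambda_i\|e_{V_i\cap W_k}\|^2\le s\lambda_k\|e_{W_k}\|^2$. Taking the inner product of (5) with $e_S$ and using Cauchy–Schwarz, we get
$$\mu E^2\le E\sqrt{s\lambda_k}\;b_k,\qquad\text{where } b_k=\|v\|+L\|e_{W_k}\| .$$

Since $E\ge\sqrt{\lambda_k}\|e_{B_k}\|$, it follows that $\|e_{B_k}\|\le\sqrt s\,b_k/\mu$. Thus $b_{k+1}\le(1+\sqrt sL/\mu)\,b_k$, and $b_{k+1}=b_k$ when $B_k=\emptyset$. At most $\min\{m,d\}$ of the disjoint sets $B_k$ are nonempty. Therefore $L\|e\|\le b_{m+1}\le C\|v\|$. Taking the infimum over $\lambda$ proves the upper bound.

For the last claim, let $m=d$, $f_1=\frac12w_1^2$, and $f_k=\frac12(w_k-2w_{k-1})^2+\frac12w_{k-1}^2$ for $k\ge2$. Here $s=2$, $\mu=3-2\sqrt2$ and $L=3+2\sqrt2$, and the only PO point is $0$. Take $w_k=2^{k-1}$ and $\lambda_k=\epsilon^k$. As $\epsilon\downarrow0$, we have $a(\lambda)\to(1,0,\dots,0)$. So $\beta(w)\le1$, while $\|w\|\ge2^{m-1}$. ∎

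### A.3 Proofs for Section 6

**Proof of Theorem 3.**

*Step 1: the direction bounds the residual.* Suppose $S=S_t\neq\emptyset$, so $\gamma_S>\rho$. The constraints of (3) with $i\notin N(S)$ hold identically. For $i\in N(S)$, (1) gives
$$r_i(u_S)\ge\gamma_S^2>\rho^2.\tag{6}$$
Slater's condition therefore holds. The unique maximizer $x^*$ has multipliers $\nu\ge0$, taken to be zero outside $N(S)$, such that
$$\sum_{i\in N_j}(1+\nu_i)(g_{ij}-x^*_j)=0\qquad(j\in S).$$
This says that $x^*=a(\mathbf 1+\nu)_S\in K_S(w^t)$. Lemma 4 now gives $\beta(w^t)\le\|x^*\|+\delta$.

The quadratic part of $R$ is $-\sum_j|N_j|x_j^2$. First-order optimality of $x^*$ thus gives $\|x^t-x^*\|^2\le R^*-R(x^t)\le\rho^2/2\le\delta^2$. By (6), we also have $R^*>\rho^2$. Hence
$$\beta(w^t)\le\|x^t\|+2\delta,\qquad R(x^t)\ge R^*/2.\tag{7}$$
If $S_t=\emptyset$, then $x^t=0$ and $R^*=0$, and (7) follows directly from Lemma 4.

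*Step 2: descent.* Since $f_i$ is $L$-smooth and depends only on $V_i$,
$$f_i(w^t)-f_i(w^{t+1})\ge\frac{g_i\cdot x^t}{2L}-\frac{\|x^t_{V_i}\|^2}{8L}=\frac{r_i(x^t)}{4L}+\frac{\|x^t_{V_i}\|^2}{8L}\ge0.\tag{8}$$

*Step 3: part (i).* Let $y_j=\frac1{8L}\sum_{t\le T}(x_j^t)^2$. Summing (8) over $t$ shows that $y$ is feasible for (4). So $\sum_{t\le T}\|x^t\|^2\le8L\tau$, and (7) gives the rate. It also follows that $x^t\to0$. Since $\beta$ is continuous by Lemma 2, every limit point has $\beta\le2\delta$.

*Step 4: part (ii).* Put $F=\sum_if_i$ and $D_t=F(w^t)-F(w^{t+1})$. Define
$$Z_t=\{z:f(z)\le f(w^t),\ z_j=w_j^t\text{ for }j\notin S_t\},\qquad U_t=F(w^t)-\inf_{Z_t}F .$$
Then $0\le U_t\le\sum_i\Delta_i$. The objective values decrease, $S_{t+1}\subseteq S_t$, and $x^t$ is supported on $S_t$. Hence $Z_{t+1}\subseteq Z_t$, and so $U_{t+1}\le U_t-D_t$.

For $z\in Z_t$, let $x=\mu(w^t-z)$. Partial strong convexity gives
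$$r_i(x)=2\mu\Big[g_i\cdot(w^t-z)-\tfrac\mu2\|(w^t-z)_{V_i}\|^2\Big]\ge2\mu\big(f_i(w^t)-f_i(z)\big)\ge0 .$$
So $x$ is feasible for (3), and $R^*\ge2\mu U_t$. By (7) and (8), $D_t\ge\mu U_t/(4L)$. With $q=1-\mu/(4L)$, we obtain $U_t\le q^{t-1}\sum_i\Delta_i$.

By (8) again, $\|x^t\|^2\le8LD_t\le8LU_t$. The step lengths $\|x^t\|/(2L)$ are thus dominated by a geometric sequence with ratio $\sqrt q$. Summing from $t$ onward and using $1-\sqrt q\ge\mu/(8L)$ gives the stated bound. Finally, $\beta(w^\infty)\le2\delta$ by part (i). The remaining claims follow from Theorem 1, Lemma 1 and Theorem 2. ∎

**Proof of Proposition 2.** Rational convex quadratic programs with linear constraints can be solved exactly in polynomial time (Kozlov et al., 1979). The numbers $\sigma,\rho,\theta$ have polynomial bit size. So PEEL runs in polynomial time, and Theorem 1(b) gives the first claim.

For step 3, suppose $\delta>0$ and $S\ne\emptyset$. Let $X\subseteq\mathbb R^S$ be the feasible set of (3). Each $x\in X$ has $\|x_{V_i}\|\le2\Gamma$ for all $i$, so $\|x\|\le2\sqrt m\,\Gamma$. If $\|e\|\le\varrho:=\rho^2/(5\Gamma)$, then (6) gives, for $i\in N(S)$,
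$$r_i(u_S+e)\ge\rho^2-4\Gamma\|e\|-\|e\|^2\ge0 .$$
So $X$ contains the ball of radius $\varrho$ around the rational point $u_S$. Membership in $X$ can be tested exactly.

We use Theorem 4.3.13 of Grötschel et al. (1988). It applies to a convex body with a membership oracle, a known inner ball and a known outer radius, and to a concave function with an evaluation oracle. In time polynomial in the bit sizes of these data and of $\epsilon$, it finds a rational $y$ within $\epsilon$ of the body. The value at $y$ is within $\epsilon$ of, or above, the value at every point whose $\epsilon$-ball lies in the body.

Take $\epsilon\le\varrho$ and $\alpha=\epsilon/\varrho$. By convexity, $X$ contains the $\epsilon$-ball around $(1-\alpha)x^*+\alpha u_S$. It also contains $x=(1-\alpha)y+\alpha u_S$. Let $H$ be the diameter of the $\varrho$-neighborhood of $X$, and let $M$ be a Lipschitz constant of $R$ there. Then
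$$R(x)\ge R^*-\epsilon-2\alpha MH .$$
Both $M$ and $H$ are at most $\mathrm{poly}(m)\,\Gamma$. So an $\epsilon$ of polynomial bit size makes the error at most $\rho^2/2$. ∎

### A.4 Proofs for Section 7

**Proof of Theorem 4.** Let $y$ attain (4), and put $\epsilon_j=\sqrt{Ly_j/T}$. Answer every query with $\partial_jf_i=A_{ij}\epsilon_j$. This determines $w^1,\dots,w^T$. Define
$$\phi_j(\xi)=\int_{-\infty}^{\xi}\max\Big\{0,\ \epsilon_j-L\min_{t\le T}|\zeta-w^t_j|\Big\}\,d\zeta,\qquad f_i(w)=\sum_{j\in V_i}\phi_j(w_j).$$
Each $\phi_j'$ is $L$-Lipschitz and equals $\epsilon_j$ at every $w^t_j$. So $f$ is $L$-smooth, has pattern $A$, and agrees with all the answers.

The integrand is at most a sum of $T$ triangular functions, each of area $\epsilon_j^2/L$. Hence $0\le\phi_j\le y_j$ and $0\le f_i\le\Delta_i$. At each $w^t$ we have $a_j(\lambda)=\epsilon_j$ for all $\lambda$. Therefore $\beta(w^t)^2=\sum_j\epsilon_j^2=L\tau/T$. ∎

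**Proof of Theorem 5.** Fix $w$ in the box $\|w\|_\infty\le1/16$. Then $g_k\cdot x=p_kx_k-q_kx_{k-1}$, where
$$p_k=1+w_k\in\big[\tfrac{15}{16},\tfrac{17}{16}\big],\qquad q_k=c_k-w_{k-1}\in\begin{cases}\big[\frac{31}{16},\frac{33}{16}\big],&k\le n,\\[2pt] \big[\frac1{16},\frac3{16}\big],&k>n.\end{cases}$$

*Step 1: every proper block is stationary.* Let $\{b,\dots,b'\}$ be a maximal cyclic interval of a nonempty proper subset $S$. The objectives $b,\dots,b'+1$ are distinct and use no other variable of $S$. Give them positive weights with $\lambda_{k+1}q_{k+1}=\lambda_kp_k$ for $k=b,\dots,b'$. The weighted sum of their gradients vanishes on $S$, so $u_S=0$.

*Step 2: the box contains no PS point.* Let $x_k=4^{\min\{k,2n-k\}}$. For $k\le n$, we have $g_k\cdot x=(4p_k-q_k)x_{k-1}>0$. For $k>n$, we have $g_k\cdot x=(p_k-4q_k)x_k>0$. So $u=u_{[d]}$ is nonzero.

*Step 3: $u$ is exponentially small.* Let $\gamma=\|u\|$ and $y=u/\gamma$. By (1), $g_k\cdot y\ge\gamma$ for all $k$.

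We claim that $y>0$. Let $\alpha=\min_ky_k/x_k$. At a minimizing index $k$, we have $y_k=\alpha x_k$ and $y_{k-1}\ge\alpha x_{k-1}$. So $0<g_k\cdot y\le\alpha\,g_k\cdot x$, which gives $\alpha>0$.

The inequality for $k=2n$ now gives $y_0\ge16\gamma/17$. The inequalities for $k\le n$ give $y_k\ge\frac{31}{17}y_{k-1}$. Since $y_n\le1$,
$$\gamma\le\tfrac{17}{16}\big(\tfrac{17}{31}\big)^n\le\tfrac{17}{16}\,1.8^{-n}.$$

*Step 4: large step sizes are excluded.* The sets $V_k$ of the objectives with positive weight in $u$ cover the support of $u$. So one such $k$ has $\|u_{V_k}\|^2\ge\gamma^2/(2n)$. It also has $g_k\cdot u=\gamma^2$, by the equality case of (1). Hence
$$f_k(w-\eta u)-f_k(w)\ge-\eta\gamma^2+\frac{\eta^2\gamma^2}{4n},$$
and monotonicity forces $\eta\le4n$.

*Step 5: conclusion.* By Steps 1, 3 and 4, every block-MGDA step from inside the box has length at most $\frac{17n}4\,1.8^{-n}$. By Step 2, any point within $1/32$ of the Pareto set has $\|w\|_\infty\ge1/32$. Reaching such a point requires steps from inside the box of total length at least $1/64$. This takes at least $1.8^n/(272n)$ steps.

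For H-MGDA, we have $\mu=L=1$ and may take $\sum_i\Delta_i\le6n$. By Theorem 3(ii), $\|w^t-w^\infty\|\le\varepsilon/2$ after $O(\log(n/\varepsilon))$ iterations. The problem equals its own model (2) at every point. So Theorem 1 gives $\operatorname{dist}(w^\infty,\mathrm{PO})=\beta(w^\infty)\le2\delta=\varepsilon/2$. ∎
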